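# Private Coarse Correlated Equilibria of Large Games in Polynomial Time, with Error Polylogarithmic in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time, jointly differentially private mechanism for computing approximate coarse correlated equilibria (CCE) of large games. Suppose there are $n$ players with $k$ actions each, and each player can change another's payoff by at most $1/n$. For constant $\varepsilon$ and inverse-polynomial $\delta$, the error is $\mathrm{polylog}(nk)/\sqrt n$, with no restriction on the number of types. This matches a lower bound of Kearns, Pai, Roth and Ullman up to logarithmic factors. Their mechanisms either lose a factor $\sqrt k$, or take exponential time and need a bounded type space. They asked whether an efficient mechanism could have polylogarithmic dependence on $k$ and on the number of types, and our result answers this for CCE.

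For correlated equilibria in the same regime, we improve their efficient bound $\tilde O(k^{3/2}/\sqrt n)$ to $\tilde O(\min\{k/\sqrt n,\,(k/n)^{1/3}\})$. We also obtain error $O(\log\log(nk)/\log n)$, which vanishes for $k=\exp(n^{o(1)})$.

## 1 Introduction

A mediator who recommends equilibrium actions must use everyone's private information, and its recommendations can leak that information. Kearns, Pai, Roth and Ullman [18], henceforth KPRU, showed that the leak can be controlled when no player has much influence on any other. They introduced *joint differential privacy*, which asks that the advice given to all the other players reveal little about any one player, and they computed approximate equilibria under this constraint.

Their guarantees weaken when players have many options. Consider a service that advises each of $n$ firms on which of $k$ product lines to offer. The number of product lines may far exceed the number of firms, and each firm's costs may take a long table to describe. The first feature makes the bound for KPRU's efficient mechanism vacuous. The second does the same to their inefficient one.

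We show that neither feature is an obstacle for coarse correlated equilibria. Like KPRU, we simulate repeated play by no-regret learners. Their efficient mechanism measures the payoff of every action in every round. Our learners measure only a few sampled actions, on several time scales. Actions kept for a short time are chosen crudely, and the rare actions kept for a long time are chosen accurately. The privacy costs of the scales form a geometric series.

We prove a regret bound for this learner only against payoffs fixed in advance, since an adaptive opponent could punish the sampled actions. Privacy itself closes the gap. The other players' behavior carries almost no information about which actions were sampled, so they cannot act as such an opponent.

### 1.1 Overview of Model and Results

Payoffs lie in $[0,1]$, and one player's action changes another's payoff by at most $\gamma$. A mechanism receives utility functions as oracles and privately gives each player her coordinates of a list of action profiles. The uniform distribution on that list should be an approximate equilibrium. As usual, we count exact arithmetic and sampling at unit cost.

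Throughout, $n,k\ge2$, $\varepsilon,\alpha\in(0,1]$, $\delta\in(0,1/e]$ and $\beta\in(0,1/2]$. Put
$$\rho=\frac{\gamma\sqrt{n\ln(1/\delta)}}{\varepsilon},\qquad \xi=\ln\frac{nk}{\alpha\beta}.$$

**Theorem 1 (Main theorem).** *There is an absolute constant $C$ with the following property. In each case below, there is an $(\varepsilon,\delta)$-jointly differentially private mechanism that runs in time polynomial in $n$, $k$ and $1/\rho$, and that computes the stated object in every $\gamma$-sensitive game with probability at least $1-\beta$.*

1. *An $\alpha$-approximate coarse correlated equilibrium, if $\alpha\ge C\rho\,\xi^2$.*
2. *An $\alpha$-approximate correlated equilibrium (CE), if any one of the following holds:*
$$\text{(a) }\ \alpha\ge Ck\rho\sqrt\xi,\qquad \text{(b) }\ \alpha^3\ge Ck\rho^2\xi^4,\qquad \text{(c) }\ \rho\le(\alpha/\xi)^{C/\alpha}.$$

The table compares errors for $\gamma=1/n$, constant $\varepsilon$, and $\delta,\beta=1/\mathrm{poly}(n)$. Here $U$ is the number of possible types, and $\tilde O$ hides powers of $\log(nk)$.

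| | KPRU, polynomial time | KPRU, exponential time | This paper, polynomial time, any $U$ |
|---|---|---|---|
| CCE | $\tilde O(\sqrt{k/n})$ | $\tilde O(\log^{3/2}U/\sqrt n)$ | $\tilde O(1/\sqrt n)$ |
| CE | $\tilde O(k^{3/2}/\sqrt n)$ | $\tilde O(\log^{3/2}U/\sqrt n)$ | $\tilde O(\min\{k/\sqrt n,(k/n)^{1/3}\})$, and also $O\!\left(\frac{\log\log(nk)}{\log n}\right)$ |

In this regime the CCE bound is optimal up to logarithmic factors, even among inefficient mechanisms (Section 4.3). For CE, the range in which an efficient mechanism has vanishing error grows from roughly $k\ll n^{1/3}$ to $k=\exp(n^{o(1)})$. We do not obtain error $\mathrm{polylog}(nk)/\sqrt n$ for CE, so that case of KPRU's question remains open.

### 1.2 Related Work and Discussion

**Private Equilibrium Computation.** The closest work is KPRU [18] and its expanded version with Rogers [17]. We know of no better bounds for general large games. Other work uses additional structure, treating congestion games [23], aggregative games [8] and polymatrix games [19]. A sample from multiplicative weights is an instance of the exponential mechanism [20]. Hsu, Roth and Ullman [16] used this fact to solve zero-sum games privately.

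**Learning with Few Experts.** Bhaskara et al. [2] showed that playing the better of two samples from multiplicative weights gives regret independent of the horizon. Our Lemma 3 is a variant of their inequality. Running learners on short blocks to shrink the effective payoff range on long blocks comes from the small-memory algorithms of Peng and Zhang and of Peng and Rubinstein [21]. Our Lemma 2 combines the modification rules of Blum and Mansour [3] with per-expert learning rates as in [14].

Private prediction from experts is studied in [1], among others. The recent paper [13] obtains near-optimal private regret against oblivious adversaries while subscribing to few experts, and is close in spirit to our learner. Privacy in that literature protects a single round's losses. Here one player perturbs the payoffs of every action in every round, so we need a different stability guarantee.

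**Swap Regret.** Part 2(a) is a modest sharpening of KPRU's approach, whose analysis already has a noise term of this order. Part 2(b) uses one learner per action, as in [3], but replaces the fixed point by a chain with a telescoping analysis. Similar chains appear in agreement protocols [7]. Part 2(c) applies our framework to the multiscale algorithm of Dagan et al. [9] and Peng and Rubinstein [22].

**Privacy and Adaptivity.** Using privacy to protect against adaptivity goes back to Dwork et al. [10]. Hassidim et al. [15] used it to hide an algorithm's internal randomness. In our setting the privacy we must provide anyway does this job.

## 2 Model & Preliminaries

Each of $n$ players has action set $A$, with $|A|=k$, and a utility function $u_i:A^n\to[0,1]$.

**Definition 1 (Sensitivity).** The game is *$\gamma$-sensitive* if, for all $j\ne i$, changing only $a_j$ changes $u_i(a)$ by at most $\gamma$.

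Players may report any utility functions satisfying this condition.

**Definition 2 (Approximate equilibria).** A distribution on $A^n$ is an *$\alpha$-approximate CE* if
$$\mathbb E\,[u_i(f(a_i),a_{-i})-u_i(a)]\le\alpha$$
for every player $i$ and every map $f:A\to A$. It is an *$\alpha$-approximate CCE* if this holds for every constant map $f$.

Our mechanisms produce $T$ profiles and give player $i$ the sequence $(a_{i,1},\dots,a_{i,T})$. They *compute* the uniform distribution on these profiles. This is KPRU's output format, with pure strategies in place of mixed ones.

**Definition 3 (Joint differential privacy [18]).** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-jointly differentially private* if, whenever $u$ and $u'$ differ only in player $i$'s report, every event $S$ satisfies
$$\Pr[\mathcal M(u)_{-i}\in S]\le e^\varepsilon\Pr[\mathcal M(u')_{-i}\in S]+\delta .$$

This relaxes differential privacy [11]. We establish it through the Rényi divergence $D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\mathbb E_Q[(dP/dQ)^\lambda]$.

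**Theorem 2 (Bun and Steinke [4]).** *If $D_\lambda(P\|Q)\le\lambda\kappa$ for all $\lambda>1$, then every event $S$ satisfies $P(S)\le e^{\kappa+2\sqrt{\kappa\ln(1/\delta)}}Q(S)+\delta$.*

### 2.1 No-Regret Algorithms and Their Price

In rounds $t=1,\dots,T$, a learner chooses $a_t\in A$, after which a payoff vector $v_t\in[0,1]^A$ becomes available. For a set $S$ of rounds, write $V_S(a)=\sum_{t\in S}v_t(a)$.

We restrict how the learner may look at the payoffs.

**Definition 4 (Learner and price).** A *learner* takes a bounded number of random steps, each of one of three kinds.

- A *coin* has a distribution determined by the outcomes of earlier steps. Its price is $0$.
- A *comparison* returns $v_t(a)-v_t(a')+N(0,\sigma^2)$ for a completed round $t$. Its price is $4/\sigma^2$.
- A *draw* $\mathrm{Draw}(S,\eta)$, for a set $S$ of completed rounds, returns $a$ with probability proportional to $e^{\eta V_S(a)}$. Its price is $\eta^2|S|^2$.

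The list of outcomes so far is the learner's *record*. The record determines the next step, including its parameters, and the actions played. The learner has *price at most $\Gamma$* if the prices sum to at most $\Gamma$ along every record.

The next lemma is the standard analysis of the Gaussian and exponential mechanisms [4, 6]. Appendix A includes a proof.

**Lemma 1.** *Let $P$ and $P'$ be the outcome distributions of a step of price $p$ under two payoff sequences that differ by at most $\gamma$ in every entry. Then $D_\lambda(P\|P')\le\lambda\gamma^2p/2$ for all $\lambda>1$.*

### 2.2 From Regret to Equilibrium

The *swap regret* of an action sequence $x$ is
$$\mathrm{Swap}(x)=\max_{f:A\to A}\ \sum_{t=1}^T\big(v_t(f(x_t))-v_t(x_t)\big).$$
Its *external regret* is the same maximum over constant maps.

**Definition 5.** An *$(\alpha,\beta)$-external learner* has external regret at most $\alpha T$ with probability at least $1-\beta$, on every payoff sequence **fixed in advance**. An *$(\alpha,\beta)$-swap learner* is defined in the same way using swap regret.

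In a game, player $i$ faces the vectors $v_{i,t}=u_i(\cdot,a_{-i,t})$. By Definition 2, if every player has external regret at most $\alpha T$, then the uniform distribution on the profiles played is an $\alpha$-approximate CCE. The same holds for swap regret and CE.

## 3 No-Regret Algorithms of Low Price

Section 4 will show that any learner of price at most $1/(4\rho^2)$ gives a private mechanism. For orientation, ignore logarithms. Comparing all actions in each of $1/\alpha^2$ rounds has price $k/\alpha^2$. Playing a fresh draw in each round has price $1/\alpha^4$. In this section we achieve $1/\alpha^2$.

The payoff sequence is fixed in advance throughout the section.

### 3.1 Noise at Several Scales

A *test* $e=(f_e,J_e,\sigma_e)$ consists of a map $f_e:A\to A$, an interval $J_e$ of rounds in which the test is *active*, and a noise level $\sigma_e$. The following routine competes with many tests at once, each to an accuracy governed by its own noise level. It needs to know $f_e$ only when $J_e$ begins.

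> **Track**$(E,\Lambda)$, for a finite family $E$ of tests
>
> LET $w_e=1$ and $\mu_e=\sqrt{\Lambda/(\sigma_e^2|J_e|)}$ for each $e\in E$.
>
> FOR $t=1,\dots,T$:
> 1. Form the Markov chain on $A$ that moves from $a$ to $f_e(a)$, where $e$ is an active test chosen with probability proportional to $\mu_ew_e$.
> 2. Play $a_t$, sampled from a stationary distribution of this chain.
> 3. For each active $e$, observe $r_{e,t}+z_{e,t}$, where $r_{e,t}=v_t(f_e(a_t))-v_t(a_t)$ and $z_{e,t}\sim N(0,\sigma_e^2)$.
> 4. For each active $e$, multiply $w_e$ by $\exp\big(\mu_e(r_{e,t}+z_{e,t})-2\mu_e^2\sigma_e^2\big)$.

The noise in each round is independent of the past and of $a_t$. Within a round, different tests may share noise, provided each $z_{e,t}$ has the stated distribution given the past and $a_t$.

**Lemma 2.** *Suppose every round has an active test, and every test has $\sigma_e\ge1$ and $|J_e|\ge4\Lambda$. With probability at least $1-2|E|e^{-\Lambda}$, every $e\in E$ satisfies*
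$$\sum_{t\in J_e}r_{e,t}\le5\sigma_e\sqrt{\Lambda|J_e|}.$$

*Proof.* We show that $\sum_ew_e$ is a supermartingale. Note that $\mu_e\le1/2$ and $|r_{e,t}|\le1$. Given the past and $a_t$, the expected multiplier of an active weight is
$$\exp\big(\mu_er_{e,t}-\tfrac32\mu_e^2\sigma_e^2\big)\le\exp\big(\mu_er_{e,t}-\mu_e^2r_{e,t}^2\big)\le1+\mu_er_{e,t},$$
because $e^{x-x^2}\le1+x$ for $x\ge-1/2$. One step of the chain preserves the distribution of $a_t$, so
$$\mathbb E_{a_t}\sum_{e\text{ active}}\mu_ew_er_{e,t}=0 .$$
This proves the supermartingale property. By Markov's inequality, all final weights are at most $e^\Lambda$, except with probability $|E|e^{-\Lambda}$.

Let $Z_e=\mu_e\sum_{t\in J_e}z_{e,t}$. It has distribution $N(0,\Lambda)$, so $\Pr[Z_e<-2\Lambda]\le e^{-2\Lambda}$. The logarithm of the final weight of $e$ is $\mu_e\sum_tr_{e,t}+Z_e-2\Lambda$. Outside the failure events we therefore have $\mu_e\sum_tr_{e,t}\le5\Lambda$ for every $e$, as claimed. ∎

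### 3.2 External Regret

We will apply Track to pairs of sampled actions. The next lemma explains why two samples suffice.

**Lemma 3.** *Let $a,s,s'$ be independent samples from one distribution on $A$. For every $V:A\to\mathbb R$ and $\Delta>0$,*
$$\mathbb E\exp\left(\frac{\min\{\Delta,\ V(a)-\max(V(s),V(s'))\}}{2\Delta}\right)\le1 .$$

*Proof.* Condition on the three sorted values $x_1\ge x_2\ge x_3$. By exchangeability, $a$ takes each of the three positions with probability $1/3$, with ties broken at random. Put $y=\min\{\Delta,x_1-x_2\}/(2\Delta)\in[0,1/2]$. The exponent equals $y$ when $a$ is first, and is at most $-y$ otherwise. Finally, $(e^y+2e^{-y})/3\le1$, since $(e^y-1)(e^y-2)\le0$. ∎

Given $\alpha$ and $\beta$, set
$$\Lambda=\Big\lceil2\ln\frac{625k}{\alpha^2\beta}\Big\rceil\ge16,\qquad c=8\Lambda,\qquad R=c^2/2=32\Lambda^2 .$$
Let $L\ge1$ be the least integer with $\alpha c^L\ge1$. For $0\le\ell\le L$, define
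$$\tau_\ell=\alpha c^{L-\ell},\qquad T_\ell=\lceil100\Lambda/\alpha^2\rceil R^\ell,\qquad\Delta_\ell=\tau_\ell T_\ell .$$
Since $c^{L-1}\le1/\alpha$, these choices give
$$\tau_0\ge1,\qquad\tau_L=\alpha,\qquad\Delta_\ell=4\Lambda\Delta_{\ell-1},\qquad R^L\le R/\alpha^2. \tag{1}$$

The horizon is $T=T_L$. For each $\ell$, split the rounds into consecutive *level-$\ell$ blocks* of length $T_\ell$. A block of level $\ell\ge1$ has $R$ *children* of level $\ell-1$. We aim for regret at most $\Delta_\ell$ on every level-$\ell$ block.

> **TwoDraws**$(\alpha,\beta)$
>
> LET $\eta_\ell=1/(2\Delta_{\ell-1})$ and $\sigma_\ell=\tau_\ell\sqrt{T_{\ell-1}/(100\Lambda)}$ for $1\le\ell\le L$.
>
> RUN one copy of Track with parameter $\Lambda$, using a separate comparison for each active test in each round. Create the tests as follows.
>
> WHENEVER a child $J$ of a level-$\ell$ block $I$ begins:
> 1. Let $S$ be the set of rounds of $I$ that precede $J$.
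> 2. Obtain $s_J$ and $s'_J$ from two independent calls to $\mathrm{Draw}(S,\eta_\ell)$.
> 3. Create two tests with interval $J$ and noise level $\sigma_\ell$, whose maps are the constants $s_J$ and $s'_J$.

**Theorem 3.** *TwoDraws is an $(\alpha,\beta)$-external learner with price at most $4096\Lambda^4/\alpha^2$ and horizon $O(\Lambda^3/\alpha^4)$.*

The levels help one another. Lower levels ensure that no action beats the learner by much on any child block. This lets the next level use a large learning rate, and so finish after only $R$ children.

*Proof.* The horizon bound follows from (1).

**Price.** A test created for a level-$\ell$ block needs one draw and $T_{\ell-1}$ comparisons. Their total price is at most
$$\eta_\ell^2T_\ell^2+\frac{4T_{\ell-1}}{\sigma_\ell^2}=\frac{4\Lambda^2+400\Lambda}{\tau_\ell^2}\le\frac R{\tau_\ell^2}.$$
There are $2R^{L-\ell+1}$ such tests, and $\tau_\ell^2=\alpha^2(2R)^{L-\ell}$. The total is therefore at most
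$$\frac{2R^2}{\alpha^2}\sum_{\ell=1}^L2^{-(L-\ell)}\le\frac{4R^2}{\alpha^2}=\frac{4096\Lambda^4}{\alpha^2}.$$

**Two good events.** Let $q_J$ be the distribution of $s_J$ and $s'_J$. It depends only on the fixed payoff sequence. Hence all draws are independent, and we may regard them as made before play starts.

Write $G_J=\sum_{t\in J}v_t(a_t)$. Condition on the draws and apply Lemma 2. Its hypotheses hold because $T_0\ge100\Lambda/\alpha^2$ and $\tau_\ell\ge\alpha$. There are at most $4R^L$ tests. So, except with probability $8R^Le^{-\Lambda}$, every child $J$ of every level-$\ell$ block satisfies
$$G_J\ge\max\big(V_J(s_J),V_J(s'_J)\big)-\frac{\Delta_\ell}{2R}. \tag{2}$$

For such a child, define
$$Y_J(a)=\min\big\{\Delta_{\ell-1},\ V_J(a)-\max(V_J(s_J),V_J(s'_J))\big\},\qquad M_J=\mathbb E_{a\sim q_J}\,e^{\eta_\ell Y_J(a)}.$$
The variables $M_J$ are independent, and Lemma 3 gives $\mathbb EM_J\le1$. There are at most $R^L$ blocks of positive level. By Markov's inequality, except with probability $kR^Le^{-\Lambda}$, each such block $I$ satisfies
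$$\prod_{J\text{ child of }I}M_J\le e^\Lambda/k. \tag{3}$$

Using (1) and $\Lambda^2e^{-\Lambda/2}\le16/e^2$, the total failure probability is at most
$$9kR^Le^{-\Lambda}\le\frac{288k\Lambda^2e^{-\Lambda}}{\alpha^2}\le\frac{625k\,e^{-\Lambda/2}}{\alpha^2}\le\beta .$$

**Induction over levels.** Assume (2) and (3). We claim that
$$V_I(a)-G_I\le\Delta_\ell\quad\text{for every level-$\ell$ block $I$ and every action $a$.}$$
For $\ell=0$ this holds because $\Delta_0\ge T_0$.

Let $\ell\ge1$, and let $I$ have children $J_1,\dots,J_R$ in order. The induction hypothesis and (2) give, for each child $J$,
$$V_J(a)-G_J\le Y_J(a)+\frac{\Delta_\ell}{2R}. \tag{4}$$
Define
$$\Phi_m=\sum_{a\in A}\exp\Big(\eta_\ell\sum_{j\le m}\big(V_{J_j}(a)-G_{J_j}\big)\Big),\qquad\Phi_0=k .$$
The terms $G_{J_j}$ do not depend on $a$, so the summands of $\Phi_{m-1}$ are proportional to $q_{J_m}$. By (4),
$$\frac{\Phi_m}{\Phi_{m-1}}=\mathbb E_{a\sim q_{J_m}}e^{\eta_\ell(V_{J_m}(a)-G_{J_m})}\le e^{\eta_\ell\Delta_\ell/(2R)}M_{J_m}.$$
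Multiplying over $m$ and using (3) gives $\Phi_R\le e^{\Lambda+\eta_\ell\Delta_\ell/2}$. Consequently, for every $a$,
$$V_I(a)-G_I\le\frac{\Lambda}{\eta_\ell}+\frac{\Delta_\ell}2=2\Lambda\Delta_{\ell-1}+\frac{\Delta_\ell}2=\Delta_\ell .$$
This proves the claim. At level $L$ it says that the external regret is at most $\alpha T$. ∎

### 3.3 Swap Regret

Two of our swap learners generate several action sequences and follow a random one in each round. We first bound the error this introduces.

**Lemma 4.** *Fix sequences $x^0,\dots,x^{H-1}$ that together use at most $K$ distinct actions. Let $a_t=x_t^{h_t}$, where the $h_t$ are independent and uniform in $\{0,\dots,H-1\}$. With probability at least $1-\beta$,*
$$\mathrm{Swap}(a)\le\frac1H\sum_{h=0}^{H-1}\mathrm{Swap}(x^h)+\sqrt{2TK\ln(k/\beta)} .$$

*Proof.* The gain from a fixed map $f$ is a sum of $T$ independent terms in $[-1,1]$. Its mean is at most the displayed average. By Hoeffding's inequality, it exceeds its mean by the square-root term with probability at most $(\beta/k)^K$. Take a union bound over the at most $k^K$ restrictions of $f$ to the actions used. ∎

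**Theorem 4.** *Let $\zeta=\ln(k/(\alpha\beta))$. There are $(\alpha,\beta)$-swap learners with prices*
$$\text{(a) }\ O(k^2\zeta/\alpha^2),\qquad\text{(b) }\ O(k\zeta^4/\alpha^3),\qquad\text{(c) }\ (\zeta/\alpha)^{O(1/\alpha)} .$$
*The first two run in time $\mathrm{poly}(k,\zeta,1/\alpha)$. The third runs in time $k(\zeta/\alpha)^{O(1/\alpha)}$.*

*Proof of (a).* Run Track with $\Lambda=\ln(2k^k/\beta)$ and $T=\lceil25\Lambda/\alpha^2\rceil$. Use one test $(f,\{1,\dots,T\},1)$ for each map $f:A\to A$.

In round $t$, make the $k$ comparisons $y_t(b)=v_t(b)-v_t(a_t)+N(0,1)$, and give test $f$ the observation $y_t(f(a_t))$. Lemma 2 bounds the swap regret by $5\sqrt{\Lambda T}\le\alpha T$ with probability at least $1-\beta$. The price is $4kT$.

The $k^k$ weights need not be stored. All tests share one rate $\mu$, and the weight of $f$ factors over its values $f(a)$. So the chain in round $t$ moves from $a$ to $b$ with probability proportional to $\exp\big(\mu\sum_{s<t:\,a_s=a}y_s(b)\big)$. ∎

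*Proof of (b).* Put $\alpha'=\alpha/4$, $H=\lceil1/\alpha'\rceil$ and $\beta'=\beta/(2kH+1)$. Let $T_*$ be the horizon of TwoDraws$(\alpha',\beta')$, and let $T=kT_*$.

We generate sequences $x^0,\dots,x^H$ online, with $x^0$ constant. For $h\ge1$, layer $h$ keeps one copy of TwoDraws$(\alpha',\beta')$ for each action $b$. That copy runs only in the rounds with $x^{h-1}_t=b$, and its action in such a round is $x_t^h$. It restarts with fresh randomness after every $T_*$ of its own rounds. The learner plays $x_t^{h_t}$, with $h_t$ uniform in $\{0,\dots,H-1\}$. The layers do not depend on the choices $h_t$.

Each layer starts at most $T/T_*+k=2k$ runs. The price is thus at most $2kH$ times the price in Theorem 3, which is the claimed bound.

Condition on the layers before $h$. Each run in layer $h$ then faces a fixed payoff sequence, which we pad with zero vectors if the run is unfinished. Its external regret exceeds $\alpha'T_*$ with probability at most $\beta'$. Thus, except with probability $2kH\beta'$, no run in any layer fails.

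Write $G_h=\sum_tv_t(x_t^h)$. For any map $f$, the action $f(x_t^{h-1})$ is constant during each run of layer $h$. Summing over those runs gives
$$\sum_tv_t(f(x_t^{h-1}))\le G_h+2\alpha'T .$$
Hence $\mathrm{Swap}(x^{h-1})\le G_h-G_{h-1}+2\alpha'T$. These bounds telescope:
$$\frac1H\sum_{h=0}^{H-1}\mathrm{Swap}(x^h)\le\frac TH+2\alpha'T\le3\alpha'T .$$
Finally, apply Lemma 4 with $K=k$ and failure probability $\beta'$. It adds at most $\alpha'T$, because $T_*\ge2\ln(k/\beta')/\alpha'^2$. ∎

*Proof of (c).* This is a sampled version of the algorithm of [9, 22]. Put
$$\alpha'=\alpha/5,\qquad H=\lceil1/\alpha'\rceil,\qquad\beta'=\frac\beta{H+1},\qquad M=\Big\lceil\frac{\ln(k/\beta')}{\alpha'^2}\Big\rceil .$$
Use nested blocks of lengths $T_h=4M^{h+1}$ for $0\le h\le H$, with $T=T_H$. For $h<H$, the sequence $x^h$ is constant on each level-$h$ block $J$. Its value there is $\mathrm{Draw}(S,\alpha'/T_h)$, where $S$ is the set of earlier rounds in the parent of $J$. The learner follows a uniformly random one of $x^0,\dots,x^{H-1}$ in each round.

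There are at most $2M^H$ draws, each of price at most $M^2$. This gives the price and time bounds.

Let $O_h=\sum_J\max_aV_J(a)$, summed over the level-$h$ blocks, and define $G_h$ as in (b). Exponential weights with rate $\alpha'$, run on $M$ payoff vectors in $[0,1]^A$, has expected regret at most $\ln k/\alpha'+\alpha'M/8\le2\alpha'M$ [5, Theorem 2.2]. Apply this to the vectors $V_J/T_h$ within each parent block. We obtain $\mathbb EG_h\ge O_{h+1}-2\alpha'T$.

The variable $G_h$ is a sum of $m\ge M$ independent terms in $[0,T/m]$. By Hoeffding's inequality, $G_h\ge O_{h+1}-3\alpha'T$ except with probability $\beta'$. Since $x^h$ is constant on level-$h$ blocks, we then have
$$\mathrm{Swap}(x^h)\le O_h-G_h\le O_h-O_{h+1}+3\alpha'T .$$
The average over $h<H$ is at most $4\alpha'T$. Lemma 4, with $K=2M^H$ and failure probability $\beta'$, adds at most $\sqrt{4TM^{H+1}\alpha'^2}=\alpha'T$. ∎

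## 4 Private Equilibrium Computation

We now let the learners play against one another. We first prove privacy, and then use the same estimate to prove accuracy.

> **SelfPlay**$^{\mathcal A}(u_1,\dots,u_n)$
>
> LET each player have an independent copy of the learner $\mathcal A$, with horizon $T$.
>
> FOR $t=1,\dots,T$:
> 1. Each copy $i$ chooses an action $a_{i,t}$.
> 2. The vector $v_{i,t}=u_i(\cdot,a_{-i,t})$ becomes available to the comparisons and draws of copy $i$.
>
> OUTPUT $(a_{i,1},\dots,a_{i,T})$ to player $i$.

### 4.1 Learners of Low Price Are Jointly Private

A *policy* for player $i$ is a deterministic rule that chooses $a_{i,t}$ from $a_{-i,1},\dots,a_{-i,t-1}$. Fix $u_{-i}$. Let $Q_\pi$ be the joint distribution of the other players' records when $i$ follows the policy $\pi$ and everyone else runs $\mathcal A$.

**Lemma 5.** *Suppose the game is $\gamma$-sensitive and $\mathcal A$ has price at most $\Gamma$. For all policies $\pi,\pi'$ and all $\lambda>1$,*
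$$D_\lambda(Q_\pi\|Q_{\pi'})\le\lambda n\Gamma\gamma^2/2 .$$

*Proof.* List the steps of the players other than $i$ in order of execution, taking players in index order between rounds. Append trivial coins so that the list has a fixed length.

Fix the outcomes of the first $m-1$ steps. They determine the other players' past actions, and hence player $i$'s past actions under either policy. They also determine the owner $j$ of step $m$, its parameters, and its price $p_m$.

The past profiles under the two policies differ only in coordinate $i$. So player $j$'s past payoff vectors differ by at most $\gamma$ in every entry, and Lemma 1 applies to step $m$.

Let $W_m$ be the likelihood ratio of $Q_\pi$ to $Q_{\pi'}$ on the first $m$ outcomes. We have shown that
$$W_m^\lambda\exp\Big(-\tfrac12\lambda(\lambda-1)\gamma^2\sum_{s\le m}p_s\Big)$$
is a supermartingale under $Q_{\pi'}$, starting at $1$. The prices always sum to at most $n\Gamma$. Hence the final ratio satisfies $\mathbb E_{Q_{\pi'}}W^\lambda\le\exp(\lambda(\lambda-1)n\Gamma\gamma^2/2)$. ∎

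Represent the randomness of copy $i$ by a seed $\omega$, namely a list of independent uniform variables from which its steps are sampled. Given $\omega$ and $u_i$, the copy follows a policy $\pi(\omega,u_i)$. The other copies have independent seeds. So, conditional on $\omega$, their records have distribution $Q_{\pi(\omega,u_i)}$.

**Theorem 5 (Privacy).** *If $\mathcal A$ has price $\Gamma\le1/(4\rho^2)$, then SelfPlay$^{\mathcal A}$ is $(\varepsilon,\delta)$-jointly differentially private on $\gamma$-sensitive games.*

*Proof.* Fix $i$, $u_{-i}$, two reports $u_i,u_i'$ and a seed $\omega$. By Lemma 5, Theorem 2 applies to $Q_{\pi(\omega,u_i)}$ and $Q_{\pi(\omega,u_i')}$ with $\kappa=\varepsilon^2/(8\ln(1/\delta))$. Moreover,
$$\kappa+2\sqrt{\kappa\ln(1/\delta)}\le\varepsilon^2/8+\varepsilon/\sqrt2\le\varepsilon .$$
Average the resulting inequality over $\omega$. The other players' outputs are functions of their records, so Definition 3 follows. ∎

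### 4.2 Learners of Low Price Compute Approximate Equilibria

The payoffs in SelfPlay are not fixed in advance, so the guarantees of Section 3 do not apply directly. We transfer them by a change of measure.

**Theorem 6 (Accuracy).** *Let $\beta_0=\beta^2/(3n^2)$, and let $\mathcal A$ be an $(\alpha,\beta_0)$-external learner of price $\Gamma\le1/(4\rho^2)$. In every $\gamma$-sensitive game, SelfPlay$^{\mathcal A}$ computes an $\alpha$-approximate CCE with probability at least $1-\beta$. If $\mathcal A$ is an $(\alpha,\beta_0)$-swap learner, the same holds for CE.*

*Proof.* Fix $i$, and write $Q_\omega=Q_{\pi(\omega,u_i)}$. Let $Q_0$ be the distribution of the other players' records when $i$ always plays one fixed action.

A value $y$ of those records determines a payoff sequence $(u_i(\cdot,a_{-i,t}))_t$ for player $i$. Let $B(\omega,y)$ be the indicator that $\mathcal A$, run with seed $\omega$ on this sequence, has regret greater than $\alpha T$. Definition 5 gives $\mathbb E_\omega B(\omega,y)\le\beta_0$ for each fixed $y$.

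A learner's actions depend only on its seed and on past payoffs. So in the actual execution, player $i$ has regret greater than $\alpha T$ exactly when $B(\omega,y)=1$. By Cauchy–Schwarz, this has probability
$$
\mathbb E_\omega\mathbb E_{y\sim Q_0}\Big[B(\omega,y)\frac{dQ_\omega}{dQ_0}(y)\Big]
\le\Big(\mathbb E_{y\sim Q_0}\mathbb E_\omega B(\omega,y)\Big)^{1/2}\Big(\mathbb E_\omega e^{D_2(Q_\omega\|Q_0)}\Big)^{1/2}.
$$
Lemma 5 gives $D_2(Q_\omega\|Q_0)\le n\Gamma\gamma^2\le1$. The probability is therefore at most $\sqrt{e\beta_0}\le\beta/n$. A union bound over the players and Section 2.2 complete the proof. ∎

*Proof of Theorem 1.* Use the learners of Theorems 3 and 4 with failure probability $\beta_0$. Since $\ln(k/(\alpha\beta_0))=O(\xi)$, their prices are respectively
$$O(\xi^4/\alpha^2),\qquad O(k^2\xi/\alpha^2),\qquad O(k\xi^4/\alpha^3),\qquad(\xi/\alpha)^{O(1/\alpha)} .$$
For large enough $C$, each hypothesis of Theorem 1 makes the corresponding price at most $1/(4\rho^2)$. Theorems 5 and 6 then give privacy and accuracy.

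The mechanism makes at most $nkT$ utility evaluations and runs $n$ learners. In the first three cases, $\xi$ and $1/\alpha$ are at most $\rho^{-2}$. In the last case, the factor $(\xi/\alpha)^{O(1/\alpha)}$ is at most $\rho^{-2}$. So the running time is polynomial in $n$, $k$ and $1/\rho$. ∎

To obtain the table in Section 1.1, substitute $\rho=O(\sqrt{\log n/n})$. For its final entry, take $\alpha=9C\ln\ln(nk)/\ln n$, assuming this is at most $1$, since otherwise there is nothing to prove. For large $n$ we have $\ln(\xi/\alpha)\le3\ln\ln(nk)$. Hence $(\alpha/\xi)^{C/\alpha}\ge n^{-1/3}\ge\rho$.

### 4.3 Comparison with the Lower Bound

KPRU [18, Corollary 5] prove a lower bound for $\varepsilon=O(1)$ and $\delta=o(1)$. Any jointly private mechanism that computes $\alpha$-approximate CCE of all $n$-player, two-action, $O(1/n)$-sensitive games must have $\alpha\ge1/(\sqrt n\,\mathrm{polylog}\,n)$. The bound makes no assumption on running time.

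It extends to every $k\ge2$ by making the extra actions copies of the second action. Merging the copies in each player's output preserves both joint privacy and the equilibrium guarantee.

Thus, in the regime of the table, the optimal CCE error is $n^{-1/2}$ up to $\mathrm{polylog}(nk)$ factors, and it is attained in polynomial time. We make no optimality claim for other values of $\gamma$ and $\varepsilon$, or for the dependence of the CE bounds on $k$.

### 4.4 Incentive Properties

Following [17], consider a mediator that can verify reports but cannot compel participation. It runs the mechanism, secretly chooses $t$ uniformly, and recommends $a_{i,t}$ to player $i$. If a player opts out, the mediator substitutes a constant utility function for her, and she acts without advice.

**Corollary 1.** *Use any mechanism from Theorem 1, and suppose all other players participate and obey. A player gains at most $\alpha+\beta+2\varepsilon+\delta$ by opting out. If the mechanism computes a CE, she also gains at most $\alpha+\beta$ by participating and then disobeying.*

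*Proof.* Averaged over the mechanism's randomness, the recommended profile is an $(\alpha+\beta)$-approximate equilibrium of the relevant kind. This gives the second claim. It also shows that no fixed action gains more than $\alpha+\beta$ against the recommendations made when the player participates. By joint privacy, opting out raises the expected payoff of any fixed action by at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$. ∎

For $\gamma=1/n$, take $\varepsilon=n^{-1/4}$ and $\delta=\beta=1/n$ in part 1 of Theorem 1. The gain from opting out is then at most $\mathrm{polylog}(nk)/n^{1/4}$, for any type space. The corollary does not address false reports.

## A Proofs

*Proof of Lemma 1.* A coin has the same distribution under both sequences.

For a comparison, the two distributions are Gaussians of variance $\sigma^2$ whose means differ by some $d$ with $|d|\le2\gamma$. Their divergence is $\lambda d^2/(2\sigma^2)\le\lambda\gamma^2p/2$.

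For a draw, put $X(a)=\eta(V_S(a)-V'_S(a))$ and $x=\eta|S|\gamma$, so that $|X|\le x$. Let $\psi(s)=\ln\mathbb E_{P'}e^{sX}$. Then $dP/dP'=e^{X-\psi(1)}$, and so
$$(\lambda-1)D_\lambda(P\|P')=\psi(\lambda)-\lambda\psi(1).$$
The second derivative $\psi''(s)$ is the variance of $X$ under a tilted distribution, so it is at most $x^2$. Therefore $g(s)=\psi(s)-x^2s^2/2$ is concave with $g(0)=0$, which gives $g(\lambda)\le\lambda g(1)$. Rearranging,
$$\psi(\lambda)-\lambda\psi(1)\le\lambda(\lambda-1)x^2/2 .$$
Since $x^2=\gamma^2p$, the lemma follows. See [12] for background on both mechanisms. ∎
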